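\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\BG}{\mathcal{B}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MO}{\mathrm{MO}(\BG)}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fdet}{\mathrm{fdet}}
\newcommand{\dsep}{\perp_d}
\newcommand{\indep}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\Cg}{\widehat{C}}

\title{Conditional independences implied by all\\ and by almost all sets of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
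\maketitle

\begin{abstract}
Many models are given as a set of equations with independent random inputs. Which conditional independences follow from knowing only which variables occur in which equation? \citet{Blom2021} proved that d-separation in the Markov ordering graph is sufficient, and \citet{Mooij2026} strengthened this to $B$-separation. We show that neither criterion is complete, and we answer the question exactly in two senses. Under the original solvability assumptions, the independences shared by \emph{all} systems are the d-separations given a closure of the conditioning set that can be computed in linear time. For self-contained systems of real equations, the independences shared by \emph{almost all} systems are the d-separations given a larger closure. It comes from a Dulmage--Mendelsohn decomposition in which every unobserved variable, exogenous or not, is an unknown. This second Markov property holds for almost every affine perturbation of any piecewise smooth system, for arbitrary independent inputs, and it allows clusters with several solutions. Every independence that it does not assert fails on an open set of systems.
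\end{abstract}

\section{Introduction}

The causal ordering algorithm of \citet{Simon1953} splits a set of equations into clusters that can be solved one after another. \citet{Blom2021} turned its output into a directed acyclic graph, the \emph{Markov ordering graph}, and proved that d-separation in this graph implies conditional independence when the clusters are uniquely solvable. A model can therefore be tested against data without being solved.

To learn structure from data one also needs the converse. An independence that is forced by the structure but missed by the criterion looks like evidence for a different structure. This is a real concern for sets of equations, because an equation need not have a noise term of its own. Observing some variables can then fix others, and a fixed variable blocks paths as if it had been observed. \citet{Mooij2026} accounts for one such mechanism: a cluster is fixed once all its parents are.

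We identify two further mechanisms. One operates in every uniquely solvable system and the other in almost every real system. We then prove that, in each of these two senses, nothing else is missing.

\begin{example}\label{ex:intro}
Let $x_1,\dots,x_6$ be endogenous variables with vertices $v_1,\dots,v_6$, and let $u_1,u_2,u_3$ be independent inputs with vertices $w_1,w_2,w_3$. Consider a feedback loop and three measurements:
\begin{align*}
f_1&:\ \phi_1(x_1,x_3,u_1)=0, & f_2&:\ \phi_2(x_1,x_2)=0, & f_3&:\ \phi_3(x_2,x_3)=0,\\
f_4&:\ \phi_4(x_4,x_2,u_2)=0, & f_5&:\ \phi_5(x_5,u_1,u_3)=0, & f_6&:\ \phi_6(x_6,u_1)=0.
\end{align*}
We ask whether $X_4\indep X_5\mid X_C$ for the three sets $C$ in Table~\ref{tab:example}.

\smallskip\noindent\emph{Existing criteria.} The loop is one cluster, with parent $w_1$. The only path from $v_4$ to $v_5$ in the Markov ordering graph is $v_4\leftarrow v_2\leftarrow w_1\to v_5$. For none of the three sets are $v_4$ and $v_5$ d-separated or $B$-separated.

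\smallskip\noindent\emph{All systems.} Suppose that two realizations agree on $x_1$ and $x_3$ but not on $x_2$. Inserting the second value of $x_2$ into the first realization gives another solution of the loop for the same input. Unique solvability excludes this. Hence $X_1,X_3$ determine $X_2$, and $X_4\indep X_5\mid X_1,X_3$.

\smallskip\noindent\emph{Almost all systems.} Given $x_1$ and $x_6$, the four equations $f_1,f_2,f_3,f_6$ contain only three unknowns, $x_2,x_3,u_1$. The true values solve them, and a second solution would be a coincidence. We will prove that $X_4\indep X_5\mid X_1,X_6$ for almost all systems, although not for all.

\smallskip\noindent\emph{Completeness.} Given only $x_1$, the same three unknowns satisfy three equations. This is not enough: we will prove that $X_4$ and $X_5$ are dependent given $X_1$ on an open set of systems.
\end{example}

\begin{table}[ht]
\centering
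\caption{The closures of Definitions~\ref{def:rooted} and~\ref{def:generic closure} in Example~\ref{ex:intro}.}
\label{tab:example}
\smallskip
\begin{tabular}{llll}
\toprule
$C$ & closure $\Cu$ & generic closure $\Cg$ & $X_4\indep X_5\mid X_C$\\
\midrule
$\{v_1,v_3\}$ & $C\cup\{v_2\}$ & $C\cup\{v_2\}$ & holds always\\
$\{v_1,v_6\}$ & $C$ & $C\cup\{v_2,v_3,w_1\}$ & holds almost always\\
$\{v_1\}$ & $C$ & $C$ & fails on an open set\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Systems of constraints}

We work in the framework of \citet{Blom2021}.

\begin{definition}
Let $\BG=\langle V,F,E\rangle$ be a finite bipartite graph of \emph{variables} $V$ and \emph{equations} $F$, with a set $W\subseteq V$ of \emph{exogenous} variables. Write $V(F')$ for the variables adjacent to $F'\subseteq F$ and $F(U)$ for the equations adjacent to $U\subseteq V$. A \emph{system of constraints} on $\BG$ consists of
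\begin{enumerate}
\item a non-empty standard Borel space $\X_v$ for each $v\in V$,
\item independent random variables $X_w\in\X_w$ for $w\in W$,
\item an equation $\phi_f(x_{V(f)})=0$, with $\phi_f$ real-valued and measurable, for each $f\in F$.
\end{enumerate}
A \emph{solution} is a random vector $X=h(X_W)$ that satisfies all equations almost surely, where $h:\X_W\to\X_V$ is measurable and $h_W$ is the identity.
\end{definition}

Since $\phi_f$ may be an indicator function, any measurable condition on $x_{V(f)}$ counts as an equation.

\subsection{Related work and contributions}

The theorem that we improve is Theorem~17 of \citet{Blom2021}. Its strongest extension known to us is Theorem~16 of \citet{Mooij2026}. The $B$-separation criterion used there combines $\sigma$-separation \citep{Forre2017} with the $D$-separation of \citet{Geiger1990}, which is complete for Bayesian networks with deterministic nodes. The idea of enlarging a conditioning set by the variables it determines comes from that line of work. There, determination passes only from a full set of parents to their children. Our closures also pass through parts of a cluster and from effects back to causes. We prove the following.
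\begin{enumerate}
\item Under exactly the hypotheses of \citet{Blom2021}, a stronger Markov property holds, and it is complete for every bipartite graph (Theorem~\ref{thm:all}).
\item For almost every self-contained real system, a still stronger Markov property holds under a weaker solvability assumption (Theorem~\ref{thm:generic}).
\item The latter is complete as well, in a way that is stable under all $C^1$-small changes of the equations (Theorem~\ref{thm:robust}).
\end{enumerate}

Several of our tools have known sources. Applying the decomposition of \citet{Dulmage1958} after deleting measured variables is standard in fault diagnosis \citep{Krysander2008}. A link between redundancy and generic uniqueness is familiar from rigidity theory \citep{Hendrickson1992}. Our notion of ``almost every'' follows \citet{Sauer1991}; \citet{Jahedi2022} use it to study robustness of solutions of structured equations. Lemma~\ref{lem:count} adapts the combination of a dimension count with Fubini's theorem from the probabilistic embedding theorem of \citet{Baranski2020} to sparse implicit equations.

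The two-variable loop in Appendix~\ref{app:all} is a variant of the example of \citet{Spirtes1995}, and the product construction there follows \citet{Geiger1988}. Passing from one witness to almost all parameters by a polynomial identity is the method of \citet{Meek1995}. Lemma~\ref{lem:bits} rests on a known factorization test for multilinear polynomials \citep{Shpilka2010}.

\section{Causal ordering}

This section recalls what we need from \citet{Blom2021}. Graph terminology is collected in Appendix~\ref{app:prelim}.

\subsection{Coarse decomposition and clusters}

Fix a maximum matching of a bipartite graph. The \emph{overcomplete part} $T_O$ consists of the vertices reached by alternating paths from unmatched equations. The \emph{incomplete part} $T_I$ consists of those reached from unmatched variables, and the \emph{complete part} $T_C$ is the rest. These sets are disjoint and do not depend on the matching. Matched edges stay within a part, equations in $T_O$ are adjacent only to variables in $T_O$, and variables in $T_I$ are adjacent only to equations in $T_I$ (\citealp{Dulmage1958}; \citealp[Appendix~B.2]{Blom2021}).

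Apply this \emph{coarse decomposition} to $\BG-W$, and write $f_v$ for the equation matched to $v$. The connected components of $T_O$ and of $T_I$ are \emph{clusters}. The other clusters are the strongly connected components of the directed graph on $T_C\cap V$ with edges $u\to v$ for $u\in V(f_v)$, each taken together with its matched equations. We call $\BG$ \emph{self-contained} if $T_O=T_I=\emptyset$.

For a cluster $S$ put $S_V=S\cap V$, $S_F=S\cap F$ and $\pa(S)=V(S_F)\setminus S_V$. Each cluster induces a connected subgraph of $\BG$. The clusters have a \emph{causal order}, in which every parent is exogenous or belongs to an earlier cluster.

\subsection{Solvability and the Markov ordering graph}

\begin{definition}
A cluster $S$ is \emph{uniquely solvable} if there is a measurable $g_S$ such that, for almost every $x_W$ and all $x_{V\setminus W}$, the equations in $S_F$ hold if and only if $x_{S_V}=g_S(x_{\pa(S)})$. A system is \emph{uniquely solvable} if all its clusters are. A solution is \emph{recursive} if, for each cluster $S$, $X_{S_V}$ is almost surely a measurable function of $X_{\pa(S)}$.
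\end{definition}

The solution of a uniquely solvable system is recursive. If clusters have several solutions, a recursive solution is obtained by letting each cluster select one as a measurable function of its parents.

The \emph{Markov ordering graph} $\MO$ has vertex set $V$ and an edge $p\to v$ whenever $p\in\pa(S)$ and $v\in S_V$ for a cluster $S$. We write $\dsep$ for d-separation in this graph. The directed global Markov property of acyclic models \citep{Lauritzen1990} gives, for every recursive solution and all $A,B,D\subseteq V$,
\begin{equation}\label{eq:markov}
A\dsep B\mid D\quad\Longrightarrow\quad X_A\indep X_B\mid X_D .
\end{equation}

\subsection{The incomplete part}\label{sec:incomplete}

Theorem~17 of \citet{Blom2021} is \eqref{eq:markov} for the variables outside $T_I$. Its hypothesis is \emph{maximal unique solvability}: the clusters outside $T_I$ are uniquely solvable, and the equations in $T_I$ can be solved measurably for the variables in $T_I$.

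This setting reduces to the case $T_I=\emptyset$. Form $\BG^+$ by deleting the equations in $T_I$ and giving each variable $v\in T_I$ a new equation on $\{v\}\cup W$. Its clusters are the old clusters outside $T_I$ and the new pairs. A solution $h(X_W)$ of a maximally uniquely solvable system on $\BG$ also solves a uniquely solvable system on $\BG^+$, with new equations $x_v=h_v(x_W)$. Conversely, the solution of a uniquely solvable system on $\BG^+$ solves a maximally uniquely solvable system on $\BG$, with $\phi_f\equiv0$ for $f\in T_I$.

The two classes therefore produce the same distributions, and \emph{we assume $T_I=\emptyset$ from now on}. Applied to $\BG^+$, Theorem~\ref{thm:all} covers all variables of an arbitrary bipartite graph.

\section{A complete Markov property for all systems}

We first describe the sets of variables on which two realizations of a solution can differ. A variable is determined by $X_C$ if it lies in no such set disjoint from $C$.

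\subsection{Closure via rooted sets}

\begin{definition}\label{def:rooted}
Let $U\subseteq V$. A \emph{$U$-piece} of a cluster $S$ is a connected component of the subgraph of $\BG$ induced by $S_F\cup(S_V\cap U)$. An \emph{input} of a piece is a variable in $\pa(S)\cap U$ that occurs in one of its equations. The set $U$ is \emph{rooted} if every $U$-piece that contains a variable has an input. The \emph{closure} $\Cu$ of $C\subseteq V$ is the complement of the largest rooted subset of $V\setminus C$.
\end{definition}

Enlarging $U$ can only enlarge pieces and their sets of inputs. Hence unions of rooted sets are rooted, and $\Cu$ is well defined. For the same reason, a rooted subset of $U$ cannot meet a $U$-piece without input. This gives a linear-time algorithm: start with $U=V\setminus C$, visit the clusters in causal order, and delete from $U$ the variables of every piece without input. What remains is $V\setminus\Cu$.

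Let $\fdet(C)$ be the smallest superset of $C$ that contains $S_V$ whenever it contains $\pa(S)$. This is the closure used in $B$-separation. Every endogenous variable in a rooted set has a parent in that set, so $\fdet(C)\subseteq\Cu$.

\subsection{Soundness and completeness}

Theorem~\ref{thm:all} shows that d-separation given $\Cu$ captures exactly the independences implied by the bipartite graph. Its proof is in Appendix~\ref{app:all}.

\begin{theorem}\label{thm:all}
The solution of every uniquely solvable system on $\BG$ satisfies
\[
A\dsep B\mid\Cu\quad\Longrightarrow\quad X_A\indep X_B\mid X_C
\qquad\text{for all }A,B,C\subseteq V.
\]
Moreover, there is a system on $\BG$, with clusters that are uniquely solvable for all values of their parents, in which the converse holds for all $A,B,C\subseteq V$.
\end{theorem}

\begin{example}
In Example~\ref{ex:intro}, let $C=\{v_1,v_3\}$ and $U=V\setminus C$. The loop splits into the pieces $\{f_1\}$ and $\{f_2,v_2,f_3\}$. The second has no input, so $v_2\in\Cu$ and $v_4\dsep v_5\mid\Cu$. Neither $f_2$ nor $f_3$ has to be uniquely solvable for $x_2$. In contrast, $\fdet(C)=C$.
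\end{example}

\section{A complete Markov property for almost all systems}

Theorem~\ref{thm:all} has to allow for exceptional equations. We now ask which independences hold for typical ones. Throughout this section $\BG$ is self-contained.

\subsection{Closure via a second coarse decomposition}

Causal ordering treats the exogenous variables as known. An observer knows the variables in $C$ instead, which suggests decomposing $\BG-C$.

\begin{definition}\label{def:generic closure}
Let $O(C)$ be the set of variables, endogenous or exogenous, in the overcomplete part of $\BG-C$. The \emph{generic closure} of $C$ is
\[
\Cg=\fdet\bigl(C\cup O(C)\bigr).
\]
\end{definition}

Here $\fdet$ still refers to the original clusters. Computing $\Cg$ takes one maximum matching and linear additional time. Lemma~\ref{lem:closure} implies $\Cu\subseteq\Cg$.

\subsection{Generic Markov property}

\begin{definition}
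A system is \emph{real} if each $\X_v$ is a Borel subset of $\R$ and the domain of each $\phi_f$ is a countable union of sets on which $\phi_f$ is Lipschitz. For $\theta\in\Theta=\R^F\times\R^E$, its \emph{perturbation by $\theta$} has the same exogenous variables and the equations
\[
\phi^\theta_f(x):=\phi_f(x_{V(f)})+\theta_f+\sum_{v\in V(f)}\theta_{fv}x_v=0,\qquad f\in F.
\]
\end{definition}

Perturbation preserves the bipartite graph. The regularity condition admits locally Lipschitz and piecewise smooth functions, including discontinuous ones. The exogenous distributions may be discrete, continuous or singular.

\begin{theorem}\label{thm:generic}
Consider a real system on a self-contained graph $\BG$. For Lebesgue almost every $\theta$, every recursive solution $X$ of the perturbed system has the following properties. For all $A,B,C\subseteq V$, the vector $X_{\Cg}$ is almost surely a measurable function of $X_C$, and
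\[
A\dsep B\mid\Cg\quad\Longrightarrow\quad X_A\indep X_B\mid X_C .
\]
The exceptional set of $\theta$ depends on the law of $X_W$ only through its null sets.
\end{theorem}

\begin{example}
In Example~\ref{ex:intro}, let $C=\{v_1,v_6\}$. The overcomplete part of $\BG-C$ is the path
\[
f_2-v_2-f_3-v_3-f_1-w_1-f_6.
\]
Thus $O(C)=\{v_2,v_3,w_1\}$ and $v_4\dsep v_5\mid\Cg$. For $C=\{v_1\}$ all equations can be matched, so $O(C)=\emptyset$ and $\Cg=C$.
\end{example}

\subsection{Completeness}

A single counterexample cannot refute a statement about almost all systems. To show that Theorem~\ref{thm:generic} is optimal we need dependences that survive perturbation. For a family $\psi$ of functions $\psi_f\in C^1(\X_{V(f)})$ on open domains, put
\[
\|\psi\|=\max_{f\in F}\,\sup\Bigl(|\psi_f|+\sum_{v\in V(f)}|\partial_v\psi_f|\Bigr).
\]

\begin{theorem}\label{thm:robust}
Let $\BG$ be self-contained. There are domains $\X_v$, each a finite union of bounded open intervals, polynomials $\phi_f(x_{V(f)})$, a number $\varepsilon>0$, and absolutely continuous product laws $\P_t$ on $\X_W$, indexed by $t\in[0,1]^m$ and with positive densities for $t\in(0,1)^m$, such that:
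\begin{enumerate}
\item Whenever $\|\psi\|\le\varepsilon$, the system with equations $\phi_f+\psi_f=0$ is uniquely solvable.
\item If $A\not\dsep B\mid\Cg$, there is a $t$ such that, under $\P_t$, the independence $X_A\indep X_B\mid X_C$ fails for every $\psi$ with $\|\psi\|\le\varepsilon$.
\item For every such $\psi$ and almost every $t$, all these independences fail simultaneously.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:generic} and~\ref{thm:robust} are proved in Appendices~\ref{app:generic} and~\ref{app:robust}. They give a dichotomy: a conditional independence either holds for almost every perturbation of every real system, or fails on an open set of systems. The generic closure decides which.

\begin{corollary}\label{cor:exact}
Perturb the system of Theorem~\ref{thm:robust} by $\theta$. For almost every sufficiently small $\theta$, and then for almost every $t$,
\[
X_A\indep X_B\mid X_C\quad\Longleftrightarrow\quad A\dsep B\mid\Cg
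\qquad\text{for all }A,B,C\subseteq V.
\]
\end{corollary}

\begin{proof}
The domains are bounded, so $\|\phi^\theta-\phi\|\le\varepsilon$ for small $\theta$. The laws $\P_t$ with $t\in(0,1)^m$ have the same null sets. Now combine Theorem~\ref{thm:generic} with parts 1 and 3 of Theorem~\ref{thm:robust}.
\end{proof}

\section{Discussion}

\subsection{Relation to other criteria}

On a self-contained graph we have
\[
\text{$A$ and $B$ are $B$-separated given $C$}
\quad\Longrightarrow\quad A\dsep B\mid\Cu
\quad\Longrightarrow\quad A\dsep B\mid\Cg .
\]
For the first implication, apply Theorem~16 of \citet{Mooij2026} to the system in the second part of Theorem~\ref{thm:all}. For the second, apply Theorem~\ref{thm:all} to the system of Theorem~\ref{thm:robust}. Table~\ref{tab:example} shows that neither can be reversed.

The criteria differ only when noise is scarce. If every equation has an exogenous variable of its own outside $C$, then $O(C)=\emptyset$ and $\Cg=C$. For such $C$ our theorems show that the original criterion was already complete.

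\subsection{Structure learning}

Faithfulness to d-separation is typical for Bayesian networks \citep{Meek1995,Boeken2024}. For real sets of equations the corresponding statement is false, even with $B$-separation or the criterion of Theorem~\ref{thm:all} in place of d-separation. In Example~\ref{ex:intro}, the recursive solutions of almost every perturbation satisfy $X_4\indep X_5\mid X_1,X_6$, which none of these criteria predicts. A faithfulness assumption for such models should allow at least the separations given $\Cg$. Corollary~\ref{cor:exact} shows that faithfulness to exactly these can hold for a set of perturbations of positive measure.

\section{Conclusion and future work}

We determined the conditional independences that a bipartite graph implies for all uniquely solvable systems and, for self-contained graphs, those it implies for almost all real systems. Both are read from the Markov ordering graph after enlarging the conditioning set.

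Completeness is relative to a class of systems, and the domains in Theorem~\ref{thm:robust} are disconnected. Global regularity assumptions can force more independences. In Example~\ref{ex:intro}, suppose that all domains are $\R$, the equations are $C^1$, and the Jacobian of $(\phi_1,\phi_2,\phi_3)$ in $(x_1,x_2,x_3)$ is nowhere singular. For each $x_2$, one of $\partial_{x_1}\phi_2(\cdot,x_2)$ and $\partial_{x_3}\phi_3(x_2,\cdot)$ then has no zero. So $x_2$ determines $x_1$ or $x_3$, and $X_1\indep X_3\mid X_2$, although $v_1\not\dsep v_3\mid\Cg$ for $C=\{v_2\}$. We leave a complete criterion for this smaller class open.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Graph terminology}

A set of vertices is \emph{matched into} another set if some matching pairs each of its elements with an element of the other. By Hall's theorem, $F_1\subseteq F$ can be matched into $U\subseteq V$ if and only if $|F'|\le|V(F')\cap U|$ for all $F'\subseteq F_1$. We call $U$ \emph{matchable} if $F(U)$ can be matched into $U$.

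A path in $\MO$, possibly a single vertex, is \emph{open given $D$} if its endpoints and non-colliders lie outside $D$ and each collider is in $D$ or has a descendant in $D$. We write $A\dsep B\mid D$ if no path from $A$ to $B$ is open given $D$. The three sets may overlap.

\subsection{Determined variables}

We use two facts from \citet{Kechris1995}: disjoint analytic sets can be separated by a Borel set, and analytic sets are universally measurable.

\begin{lemma}\label{lem:determined}
Let $X=h(X_W)$ and $C\subseteq D\subseteq V$. Suppose that $h_C(\omega)=h_C(\omega')$ implies $h_D(\omega)=h_D(\omega')$ for all $\omega,\omega'$ in a Borel set $\Omega$ of probability one. Then $X_D$ is almost surely a measurable function of $X_C$. In particular, conditional independence given $X_C$ and given $X_D$ are equivalent.
\end{lemma}

\begin{proof}
Let $G\subseteq\X_D$ be Borel. The images under $h_C$ of $\Omega\cap h_D^{-1}(G)$ and $\Omega\setminus h_D^{-1}(G)$ are disjoint analytic sets. Separating them gives a Borel set $G'$ with $\Omega\cap h_D^{-1}(G)=\Omega\cap h_C^{-1}(G')$. Thus $h_D$ is $\sigma(h_C)$-measurable on $\Omega$, and the Doob--Dynkin lemma applies.
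\end{proof}

\section{Proofs}

\subsection{Roots and broadcasting}\label{app:roots}

Both completeness proofs use the constructions of this subsection. Fix a rooted set $U$ and put $D=V\setminus U$.

We define sets of \emph{roots}, contained in $W\cap U$, along the causal order. For $w\in W\cap U$ let $\rho(w)=\{w\}$. For a $U$-piece $K$ let $\rho(K)$ be the union of $\rho(p)$ over its inputs $p$, and let $\rho(u)=\rho(K)$ for each variable $u\in K$. Since $U$ is rooted, $\rho(u)\ne\emptyset$ for all $u\in U$. For a cluster $S$ put
\[
\rho(S)=\bigcup_{K\text{ a piece of }S}\rho(K)=\bigcup_{p\in\pa(S)\cap U}\rho(p).
\]
Call $S$ \emph{pinned} if it contains a variable of $D$. Let $\HG$ be the undirected graph on $W\cap U$ that joins two distinct vertices when both belong to $\rho(S)$ for a pinned cluster $S$.

\begin{lemma}\label{lem:link}
If $A\not\dsep B\mid D$, there are $a\in A\cap U$ and $b\in B\cap U$ such that some connected component of $\HG$ meets both $\rho(a)$ and $\rho(b)$.
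\end{lemma}

\begin{proof}
For a variable $v$ in a cluster $S$, let $\gamma(v)$ be the set of components of $\HG$ that meet $\rho(S)$. For $w\in W\cap U$, let $\gamma(w)$ consist of the component of $w$.

For each $u\in U$, $\gamma(u)$ is exactly the set of components that meet $\rho(u)$, and so is non-empty. Indeed, an unpinned cluster is a single piece, while for a pinned cluster $\rho(u)$ is a non-empty subset of the clique $\rho(S)$. It follows that
\begin{equation}\label{eq:monotone}
\gamma(p)\subseteq\gamma(v)\qquad\text{for each edge $p\to v$ of $\MO$ with $p\in U$.}
\end{equation}

Take an open path from $a\in A$ to $b\in B$. An endogenous $d\in D$ lies in a pinned cluster, so $|\gamma(d)|\le1$. Each collider $c$ is in $D$ or has a directed path through $U$ to a first vertex of $D$. Hence $|\gamma(c)|\le1$ by \eqref{eq:monotone}.

Cut the path at its colliders. Each segment consists of two directed paths, possibly trivial, leaving a common vertex $r\in U$, and the tails of all its edges lie in $U$. So the non-empty set $\gamma(r)$ is contained in the $\gamma$-sets of both ends of the segment. Since $|\gamma(c)|\le1$ at each collider, consecutive segments have the same set $\gamma(r)$. Therefore $\gamma(a)\cap\gamma(b)\ne\emptyset$.
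\end{proof}

We will build systems whose variables are tuples of coordinates and whose equations are conjunctions of \emph{demands}. To \emph{broadcast} a coordinate of $w\in W\cap U$ through $U$, give every endogenous $u\in U$ with $w\in\rho(u)$ a new coordinate, its \emph{copy}. The copy of $w$ is the original coordinate. For each piece $K$ with $w\in\rho(K)$, choose one input $p$ with $w\in\rho(p)$. Each equation of $K$ demands that those of its variables that lie in $K\cup\{p\}$ have equal copies. This has three consequences.
\begin{enumerate}
\item Since $K$ is connected and adjacent to $p$, the demands have exactly one solution for every value of the parents: all copies in $K$ equal that of $p$. In a solution of the whole system, all copies equal the original.
\item Every equation of such a piece contains a variable of $K\cup\{p\}$. It can therefore \emph{read} the broadcast value, that is, use it as an argument.
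\item No variable in $D$ receives a copy.
\end{enumerate}
Different broadcasts use different coordinates and do not interfere.

\subsection{Markov property for all systems}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Soundness.} Let $X=h(X_W)$ be the solution. Choose a Borel set $\Omega$ of probability one on which $h$ solves all equations and all clusters are uniquely solvable. Let $x=h(\omega)$ and $x'=h(\omega')$ with $\omega,\omega'\in\Omega$. We claim that $\Delta=\{v:x_v\ne x'_v\}$ is rooted.

Otherwise some cluster $S$ has a $\Delta$-piece $K$ with a variable and no input. Let $z$ equal $x'$ on the variables of $K$ and $x$ elsewhere. Each variable of an equation of $K$ lies in $K$ or outside $\Delta$, so $z$ agrees with $x'$ on that equation. The other equations of $S$ contain no variable of $K$, so $z$ agrees with $x$ on them. Thus $z$ and $x$ both solve $S_F$, and they agree outside $S_V$ but differ on $S_V$. This contradicts unique solvability.

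If $x_C=x'_C$, then $\Delta$ is a rooted subset of $V\setminus C$, so $x_{\Cu}=x'_{\Cu}$. Lemma~\ref{lem:determined} now shows that conditioning on $X_C$ is equivalent to conditioning on $X_{\Cu}$. Soundness follows from \eqref{eq:markov}.

\smallskip\noindent\emph{A witness for one triple.} Let $D=\Cu$ and $U=V\setminus D$, and suppose that $A\not\dsep B\mid D$. Lemma~\ref{lem:link} gives $a\in A\cap U$, $b\in B\cap U$ and a path $w_0,\dots,w_k$ in $\HG$, with $k\ge0$, $w_0\in\rho(a)$ and $w_k\in\rho(b)$. Choose pinned clusters $S_1,\dots,S_k$, not necessarily distinct, with $w_{i-1},w_i\in\rho(S_i)$.

Let $X_{w_i}=(\beta_i,\xi_i,\eta_i)$ consist of a fair bit and two standard normal variables, all independent, and broadcast it through $U$. For $i=1,\dots,k$, give each variable of $S_i$ two more real coordinates. Every equation of $S_i$ demands that these agree among its variables in $S_i$. By connectedness they have a common value $(y_i,z_i)$, which every equation of $S_i$ can read. Add the demands
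\begin{equation}\label{eq:loop}
y_i=\xi_{i-1}+\tfrac12\beta_{i-1}z_i,\qquad z_i=\eta_i+\tfrac12\beta_iy_i,
\end{equation}
the first to an equation of $S_i$ that reads $X_{w_{i-1}}$ and the second to one that reads $X_{w_i}$. Variables without coordinates have one-point domains, and equations without demands are $0=0$. The linear system \eqref{eq:loop} has determinant $1-\beta_{i-1}\beta_i/4\ne0$. Hence every cluster is uniquely solvable for all values of its parents.

Each $S_i$ is pinned, so $X_D$ carries exactly the information $(y_i,z_i)_{i=1}^k$. Let $\varphi$ be the standard normal density. The joint density of the bits and these pairs is $2^{-k-1}\prod_{i=1}^kT_i(\beta_{i-1},\beta_i)$, where
\[
T_i(r,r')=\varphi(y_i-rz_i/2)\,\bigl(1-rr'/4\bigr)\,\varphi(z_i-r'y_i/2),\qquad r,r'\in\{0,1\}.
\]
Each $T_i$ is obtained from $\left(\begin{smallmatrix}1&1\\1&3/4\end{smallmatrix}\right)$ by scaling rows and columns by positive numbers, so it is invertible. The conditional law of $(\beta_0,\beta_k)$ given $X_D$ is proportional to the matrix $T_1\cdots T_k$, which is the identity if $k=0$. It has rank two, so the bits are conditionally dependent. They are coordinates of $X_a$ and $X_b$, and conditioning on $X_D$ is equivalent to conditioning on $X_C$ by the first part. Thus $X_A\indep X_B\mid X_C$ fails.

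\smallskip\noindent\emph{One witness for all triples.} Take independent witnesses for the finitely many non-separated triples. Form the product of their domains and the conjunction of their equations. Every cluster remains uniquely solvable for all values of its parents. Since the factors are independent, a conditional independence in the product implies the same one in each factor. So it can hold only for separated triples.
\end{proof}

\subsection{Generic Markov property}\label{app:generic}

From here on $\BG$ is self-contained. Lemma~\ref{lem:closure} relates the generic closure to matchable sets, and Lemma~\ref{lem:count} shows that two realizations generically differ on a matchable set.

\begin{lemma}\label{lem:closure}
Let $C\subseteq V$.
\begin{enumerate}
\item Every matchable set $\Delta\subseteq V\setminus C$ is disjoint from $O(C)$.
\item The set $U=V\setminus\Cg$ is rooted and matchable, and $V\setminus(U\cup C)$ can be matched into $F\setminus F(U)$.
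\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be a maximum matching of $\BG-C$, and let $F_O$ be the set of equations in the overcomplete part of this graph. Then $V(F_O)\subseteq C\cup O(C)$. Also, $M$ matches $O(C)$ into $F_O$, and it matches $F\setminus F_O$ into $V\setminus(C\cup O(C))$.

For part 1, put $Q=\Delta\cap O(C)$ and $F'=F(Q)\cap F_O$. A matching of $F(\Delta)$ into $\Delta$ must send $F'$ into $Q$, so $|F'|\le|Q|$. Hence $F'$ consists exactly of the $M$-partners of $Q$. If $Q\ne\emptyset$, follow an alternating path from an unmatched equation to its first vertex in $Q$. The preceding equation is in $F'$. But it is unmatched or is the partner of an earlier variable on the path, a contradiction.

For part 2, start with $U=V\setminus(C\cup O(C))$. Then $F(U)$ is disjoint from $F_O$, so $M$ provides both required matchings. We shrink $U$ while keeping both.

Suppose that a $U$-piece $K$ of a cluster $S$ has a variable and no input. Its equations lie in $F(U)$, and their variables in $U$ all lie in $K$. Matchability gives $|K\cap F|\le|K\cap V|$. Since $K$ contains $f_v$ for each of its variables $v$, it contains no other equations. Now if $u\in K$ occurs in $f_v$ with $v\in S$, then $f_v\in K$ and hence $v\in K$. Strong connectedness gives $K=S$, and so $\pa(S)\cap U=\emptyset$.

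Remove $S_V$ from $U$. This is a step in the computation of $\fdet$. The equations $S_F$ leave $F(U)$. They were matched onto $S_V$, so the rest of the first matching remains valid. The second matching is extended by the edges $v-f_v$ for $v\in S_V$, whose equations it did not use before.

When no such piece is left, $U$ is rooted. Its complement is then closed under $\fdet$, and therefore equals $\Cg$.
\end{proof}

\begin{lemma}\label{lem:count}
Consider a real system. Call $(\theta,\omega)\in\Theta\times\X_W$ \emph{bad} if there are $x,x'\in\X_V$ such that $x_W=\omega$, both points satisfy all equations $\phi_f^\theta=0$, and $\Delta=\{v:x_v\ne x'_v\}$ is not matchable. For every $\omega$, the set of $\theta$ for which $(\theta,\omega)$ is bad is Lebesgue null.
\end{lemma}

\begin{proof}
Let $(\theta,\omega)$ be bad. By Hall's theorem there is $F'\subseteq F(\Delta)$ such that $U'=V(F')\cap\Delta$ has fewer elements than $F'$. For each $f\in F'$ choose $u_f\in V(f)\cap U'$. There are finitely many possibilities for $F'$, $U'$ and $(u_f)$, so we may fix them.

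Let $z$ equal $x'$ on $U'$ and $x$ elsewhere. Then $z$ agrees with $x'$ on $V(F')$. The equations $\phi_f^\theta(z)=\phi_f^\theta(x)$ for $f\in F'$ and $\phi_f^\theta(x)=0$ for $f\in F$ give
\begin{align*}
\theta_{fu_f}&=-\frac{\phi_f(z)-\phi_f(x)+\sum_{v\in V(f)\setminus\{u_f\}}\theta_{fv}(z_v-x_v)}{z_{u_f}-x_{u_f}}, && f\in F',\\
\theta_f&=-\phi_f(x)-\sum_{v\in V(f)}\theta_{fv}x_v, && f\in F.
\end{align*}
With $x_W=\omega$ fixed, this expresses $\theta$ as a function of $x_{V\setminus W}$, of $z_{U'}$, and of the remaining $\dim\Theta-|F|-|F'|$ coordinates of $\theta$. Since $|V\setminus W|=|F|$, the number of arguments is
\[
\dim\Theta-|F'|+|U'|<\dim\Theta .
\]
The domain of this function is covered by countably many sets on which the arguments are bounded, the denominators are bounded away from zero, and all $\phi_f(x)$ and $\phi_f(z)$ are Lipschitz. On each of them the function is Lipschitz. A Lipschitz image of a subset of a Euclidean space of smaller dimension is null in $\Theta$.
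\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The set of bad pairs is a projection of a Borel set, so it is universally measurable. By Lemma~\ref{lem:count} and Fubini's theorem, for almost every $\theta$ the set of $\omega$ with $(\theta,\omega)$ bad has probability zero. This condition on $\theta$ involves only the null sets of the exogenous law.

Fix such a $\theta$ and a recursive solution $X=h(X_W)$. Choose a Borel set $\Omega$ of probability one on which $h$ solves the equations and $(\theta,\omega)$ is not bad. If $\omega,\omega'\in\Omega$ and $h_C(\omega)=h_C(\omega')$, then $h(\omega)$ and $h(\omega')$ differ on a matchable subset of $V\setminus C$. By Lemma~\ref{lem:closure} they agree on $O(C)$.

By Lemma~\ref{lem:determined}, $X_{O(C)}$ is almost surely a measurable function of $X_C$. Since the solution is recursive, so is $X_{\Cg}$. Finally apply \eqref{eq:markov} with $D=\Cg$.
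\end{proof}

\subsection{Completeness under perturbation}\label{app:robust}

In the system for Theorem~\ref{thm:robust}, the interval in which a variable lies encodes a list of bits. These bits are hidden from the conditioning set, but they interact through a Jacobian determinant. The next lemma turns interactions along the edges of $\HG$ into dependence along its paths. We write $e_w$ for a unit vector and $s^\beta=\prod_ws_w^{\beta_w}$.

\begin{lemma}\label{lem:bits}
Let $\HG$ be a graph on a finite set $W'$, and let $\lambda:\{0,1\}^{W'}\to(0,\infty)$ satisfy
\begin{equation}\label{eq:interaction}
\lambda(0)\,\lambda(e_w+e_{w'})\ne\lambda(e_w)\,\lambda(e_{w'})\qquad\text{for each edge $ww'$ of $\HG$.}
\end{equation}
If $i$ and $j$ lie in the same component of $\HG$, there is $s\in(0,\infty)^{W'}$ such that $\beta_i$ and $\beta_j$ are dependent under the law proportional to $\lambda(\beta)s^\beta$.
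\end{lemma}

\begin{proof}
This is clear if $i=j$. Otherwise write
\[
\Lambda(s)=\sum_\beta\lambda(\beta)s^\beta=\Lambda_{00}+\Lambda_{10}s_i+\Lambda_{01}s_j+\Lambda_{11}s_is_j,
\]
where the four coefficients are non-zero polynomials in the other variables. As $\Lambda$ has degree one in each variable, each variable occurs in exactly one irreducible factor. If $s_w$ and $s_{w'}$ occur in different factors, setting all other variables to zero gives equality in \eqref{eq:interaction}. So adjacent variables share a factor, and hence $s_i$ and $s_j$ do.

Independence for all $s$ would give $\Lambda_{00}\Lambda_{11}=\Lambda_{10}\Lambda_{01}$, and thus
\[
\Lambda_{00}\Lambda=(\Lambda_{00}+\Lambda_{10}s_i)(\Lambda_{00}+\Lambda_{01}s_j).
\]
Every irreducible factor of $\Lambda$ would divide one of the two factors on the right, so it would omit $s_i$ or $s_j$. This is a contradiction.
\end{proof}

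\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We first construct piecewise affine equations and pass to polynomials at the end. Lebesgue measure on $\R^\emptyset$ means a unit point mass.

\smallskip\noindent\emph{Step 1: Variables.} Let $\mathcal U=\{V\setminus\Cg:C\subseteq V\}$. These sets are rooted by Lemma~\ref{lem:closure}; write $\rho_U$ for the roots with respect to $U$. For each $U\in\mathcal U$ and $w\in W\cap U$, give $w$ a bit $\beta_{U,w}$ and broadcast it through $U$. Let $m$ be the number of bits.

The \emph{label} of a variable is the list of bits or copies it holds. Encode its possible labels by distinct multiples of $3$, and let $\X_v$ be the union of the open intervals of radius $1$ around them. Thus $x_v=\ell_v+y_v$ with a label $\ell_v$ and $y_v\in(-1,1)$. Under $\P_t$, all bits and all $Y_w$ with $w\in W$ are independent, $\P_t(\beta_{U,w}=1)=t_{U,w}$, and $Y_w$ is uniform.

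\smallskip\noindent\emph{Step 2: Equations.} The following matrices have rows indexed by $F$ and columns by $V$. Let $I$ have ones at the positions $(f_v,v)$ and zeros elsewhere. Choose $N^0$ positive on the edges of $\BG$, zero elsewhere, and with row sums below $1/8$. We also require each square submatrix of $I-N^0$ to be invertible if its rows and columns have a perfect matching in $\BG$. This is possible because each such determinant is a non-zero polynomial in the entries of $N^0$.

Put $N^{U,w}_{fv}=1$ if $v\in V(f)\setminus U$ and $f$ lies in a $U$-piece $K$ with $w\in\rho_U(K)$, and put $N^{U,w}_{fv}=0$ otherwise. Define
\[
N=N^0+\delta\sum_{U,w}\beta_{U,w}N^{U,w},\qquad J=I-N.
\]
Take $\delta>0$ so small that, for all values of the bits, the row sums of $N$ are at most $1/4$ and the same submatrices of $J$ are invertible.

Row $f$ involves only bits that $f$ can read. We may therefore set $\phi_f=1$ if the labels violate a demand of $f$, and $\phi_f=(Jy)_f$ otherwise, with the bits read from the labels. This function is affine on each box of $\X_{V(f)}$.

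Let $\|\psi\|\le1/4$, and fix the parents of a cluster $S$. The equations $\phi_f+\psi_f=0$ force all demands to hold, so they determine the labels in $S$. They then become
\[
y_v=(Ny)_{f_v}-\psi_{f_v}(\ell+y),\qquad v\in S_V .
\]
The right-hand side takes values in $[-\frac12,\frac12]^{S_V}$ and is $\frac12$-Lipschitz in the maximum norm. It has exactly one fixed point, which depends continuously on the parents. This proves part 1.

For fixed bits, the implicit function theorem shows that the solution map $y_W\mapsto y_V$ is $C^1$. By the same contraction bound, it converges uniformly, together with its derivative, to the linear solution map of $Jy=0$ as $\|\psi\|\to0$.

\smallskip\noindent\emph{Step 3: Reducing the conditioning set.} Fix a triple with $A\not\dsep B\mid\Cg$. Put $D=\Cg$, $U=V\setminus D$ and $F_0=F\setminus F(U)$, and let $\rho$ and $\HG$ refer to $U$. By Lemma~\ref{lem:link} there are $a\in A\cap U$, $b\in B\cap U$ and roots $i\in\rho(a)$, $j\in\rho(b)$ in one component of $\HG$. Write $\beta_w=\beta_{U,w}$. The bits $\beta_i$ and $\beta_j$ are functions of $X_a$ and $X_b$, respectively, so it suffices to make them dependent given $X_C$.

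In Steps 3--6 we set $t_{U',w}=0$ for $U'\ne U$. Only $\beta=(\beta_w)_{w\in W\cap U}$ is then random among the bits, and the labels in $D$ are constant. The non-zero entries of $N^{U,w}$ lie in $F(U)\times D$, so
\begin{equation}\label{eq:blocks}
J(\beta)=\begin{pmatrix}J_{F_0,D}&0\\ J_{F(U),D}(\beta)&J_{F(U),U}\end{pmatrix},
\end{equation}
where only the lower left block depends on $\beta$.

The block $J_{F_0,D}$ has full row rank, because $f_v\mapsto v$ matches $F_0$ into $D$. Its columns in $D\setminus C$ are linearly independent, by the last assertion of Lemma~\ref{lem:closure}. Extend them to a column basis. This gives $C_0\subseteq C$ such that $J_{F_0,D\setminus C_0}$ is invertible.

If two realizations $y,y'$ agree on $C_0$, the equations in $F_0$ give
\[
\|J_{F_0,D\setminus C_0}(y-y')_{D\setminus C_0}\|_\infty\le\|\psi\|\,\|(y-y')_{D\setminus C_0}\|_\infty .
\]
For small $\|\psi\|$ this forces $y_D=y'_D$. By Lemma~\ref{lem:determined}, conditioning on $X_C$ is then equivalent to conditioning on $Y_{C_0}$.

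\smallskip\noindent\emph{Step 4: The density for $\psi=0$.} Since $U$ is matchable, there is $R\subseteq U$ such that $J_{F(U),U\setminus R}$ is invertible. Put $Z=C_0\cup R$. By \eqref{eq:blocks}, the determinant of $J_{F,V\setminus Z}$ is non-zero and does not depend on $\beta$. Identify row $f_v$ with $v$, and put
\[
\lambda(\beta)=\det J_{F,V\setminus W}(\beta)>0 .
\]

The linear maps $y\mapsto(Jy,y_W)$ and $y\mapsto(Jy,y_Z)$ have absolute determinants $\lambda(\beta)$ and $|\det J_{F,V\setminus Z}|$. Hence $y_W$ and $y_Z$ are both coordinate systems on $\ker J(\beta)$, and the change of coordinates $L_\beta:y_W\mapsto y_Z$ has absolute determinant $|\det J_{F,V\setminus Z}|/\lambda(\beta)$.

Given $\beta$, the vector $Y_Z$ therefore has the constant density $\kappa\lambda(\beta)$ on $Q_\beta=L_\beta\bigl((-1,1)^W\bigr)$, where $\kappa>0$ does not depend on $\beta$. So $Y_{C_0}$ has the conditional density
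\[
q_\beta(z)=\kappa\,\lambda(\beta)\operatorname{vol}\{r\in\R^R:(z,r)\in Q_\beta\}.
\]
The set $Q_\beta$ is bounded, open and convex, and it contains the origin. Thus $q_\beta$ is positive and continuous near $z=0$.

If $y\in\ker J(\beta)$ and $y_{C_0}=0$, then $y_D=0$. The remaining equations $J_{F(U),U}\,y_U=0$ do not involve $\beta$. Consequently all $Q_\beta$ have the same section at $z=0$, and
\begin{equation}\label{eq:weight}
q_\beta(0)=\kappa'\lambda(\beta),\qquad\text{with $\kappa'>0$ independent of $\beta$.}
\end{equation}

\smallskip\noindent\emph{Step 5: Dependence for $\psi=0$.} We verify \eqref{eq:interaction}. In this step all matrices are restricted to their endogenous columns. The bound on the row sums gives
\[
-\log\lambda(\beta)=\sum_{k\ge1}\frac1k\operatorname{tr}\Bigl(N^0+\delta\sum_w\beta_wN^{U,w}\Bigr)^k .
\]
For $w\ne w'$, expanding the powers yields
\begin{equation}\label{eq:trace}
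\log\frac{\lambda(e_w)\,\lambda(e_{w'})}{\lambda(0)\,\lambda(e_w+e_{w'})}
=\sum_{k\ge2}\frac1k\sum\operatorname{tr}(M_1\cdots M_k).
\end{equation}
The inner sum runs over the words in the three letters $N^0$, $\delta N^{U,w}$, $\delta N^{U,w'}$ that contain each of the last two. All terms are non-negative.

Let $ww'$ be an edge of $\HG$, so that $w,w'\in\rho(S)$ for a pinned cluster $S$. Choose a piece $K$ of $S$ with $w\in\rho(K)$. As $S$ is connected and $K\ne S$, an edge of $S$ leaves $K$. It must join an equation of $K$ to a variable in $S_V\cap D$. Thus $N^{U,w}$ has a positive entry in the diagonal block of $S$, and the same holds for $N^{U,w'}$. The matrix $N^0$ is irreducible on that block, so these two entries can be joined into a closed walk by positive entries of $N^0$. Hence \eqref{eq:trace} is positive, which proves \eqref{eq:interaction}.

Take $s$ from Lemma~\ref{lem:bits} and set $t_{U,w}=s_w/(1+s_w)$. The joint density of $(\beta_i,\beta_j,Y_{C_0})$ is given by the $2\times2$ matrix
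\[
\Pi_{rr'}(z)=\sum_{\beta:\ \beta_i=r,\ \beta_j=r'}\P_t(\beta)\,q_\beta(z).
\]
The two bits are independent given $Y_{C_0}$ if and only if $\det\Pi=0$ almost everywhere. By \eqref{eq:weight} and the choice of $s$, we have $\det\Pi(0)\ne0$. By continuity, $\det\Pi\ne0$ on a neighbourhood of $0$.

\smallskip\noindent\emph{Step 6: Stability.} Keep this $t$, and suppose that the two bits are independent given $X_C$ for each member of a sequence $\psi_n$ with $\|\psi_n\|\to0$. For fixed $\beta$, the perturbed maps $y_W\mapsto y_Z$ converge in $C^1$ to the invertible linear map $L_\beta$, by Step 2. The cube is convex, so they are injective for large $n$.

The resulting densities $p_n$ of $Y_Z$ are at most $(1+o(1))\kappa\lambda(\beta)$ and vanish outside an $o(1)$-neighbourhood of $Q_\beta$. With $p=\kappa\lambda(\beta)\mathbf 1_{Q_\beta}$ we obtain
\[
\int|p_n-p|=2\int(p_n-p)^+\longrightarrow0 .
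\]
The corresponding matrices $\Pi_n$ thus converge to $\Pi$ in $L^1$, and almost everywhere along a subsequence. By Step 3, $\det\Pi_n=0$ almost everywhere for large $n$. So $\det\Pi=0$ almost everywhere, contradicting Step 5.

The dependence therefore holds for all sufficiently small $\|\psi\|$. There are finitely many triples, so one $\varepsilon\le1/4$ serves for all of them. This proves part 2.

\smallskip\noindent\emph{Step 7: Almost every $t$.} Fix $\psi$ with $\|\psi\|\le\varepsilon$ and a non-separated triple, and let $t$ range over $[0,1]^m$. Let $\mu$ be the sum of the conditional laws of $X_C$ over all $2^m$ values of the bits. This finite measure does not depend on $t$. Let $\Pi^t_{rr'}$ be the $\mu$-density of
\[
\P_t(\beta_{U,i}=r,\ \beta_{U,j}=r',\ X_C\in\cdot\,).
\]
It is a polynomial in $t$ with bounded measurable coefficients. Hence $\int(\det\Pi^t)^2\,d\mu$ is a polynomial in $t$, and it vanishes exactly when the two bits are independent given $X_C$. It is non-zero at the point used in Step 6, so its zero set is null. A finite union over the triples proves part 3.

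\smallskip\noindent\emph{Step 8: Polynomial equations.} The boxes of $\X_{V(f)}$ have disjoint compact closures, so $\phi_f$ extends to a smooth function on $\R^{V(f)}$. By the $C^1$ version of the Weierstrass approximation theorem, there are polynomials $\widetilde\phi_f$ with $\|\widetilde\phi-\phi\|\le\varepsilon/2$. Replacing $\phi$ by $\widetilde\phi$ and $\varepsilon$ by $\varepsilon/2$ completes the proof.
\end{proof}

\end{document}
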